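\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[sort]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\sumA}{\sum_{a\in\A}}

\begin{document}

\title{\bf Faster Policy Learning on the Original Population via Policy-Dependent Retargeting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Retargeting learns a policy on a reweighted population with good overlap. The case for it rests on two premises: the policy class contains an optimal policy, and nothing suggests in advance that overlap is poor precisely where the decision matters. We determine how much these premises reduce regret on the \emph{original} population. We formalize the second by fixing the amount of poor overlap and letting its location be random, with an unknown law that singles out no covariate value. We find the minimax regret up to logarithmic factors for every sample size, class size, and overlap distribution. When a fraction $t^\gamma$ of the population has a propensity below $t$, the regret exponent for a class of fixed Vapnik--Chervonenkis dimension improves from $\min\{1/2,\gamma/(1+\gamma)\}$ to $\min\{1/2,2\gamma/(1+\gamma)\}$. The threshold for the root-$n$ rate thus drops from $\gamma=1$ to $\gamma=1/3$, well inside the range where the efficiency bound is infinite. Neither premise alone gives any improvement, and neither does maximizing a single retargeted value estimate. Our learner lets the weights depend on the candidate policy and learns the reference policy from regions of better overlap.
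\end{abstract}

\noindent{\it Keywords:} individualized treatment regimes, overlap, minimax regret, convex duality.

\section{Introduction}\label{sec:intro}

Observational records often contain groups of individuals who almost always received the same treatment. A personalized policy must still decide how to treat them. Since the data say little about their outcomes under other treatments, these groups dominate the error of policy value estimates and can slow learning to well below the root-$n$ rate.

\citet{kallus2021a} proposed to avoid this difficulty by \emph{retargeting}. If the policy class contains an unconstrained optimal policy, then that policy is optimal on every reweighted population, so one can train where overlap is good. His general regret bound, however, concerns the reweighted population. \citet{li2021} pointed out that retargeting can hurt on the original population when the informative treatment effects lie where overlap is poor. The defense offered in \citet[Section~5.3]{kallus2021a}, and again in \citet{kallus2021b}, is that we have no prior grounds to expect such an alignment.

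In this paper we ask what that defense is worth. \emph{If the class is correctly specified and poor overlap is not placed adversarially, how small can regret on the original population be, and what form of retargeting attains it?}

The gain turns out to be polynomial in the sample size. Although we assume no smoothness of outcomes, a randomly placed region of mass $u$ contains on average only a fraction $u$ of the information needed to choose a policy. We prove this by convex duality, build a learner that exploits it, and give lower bounds that match up to logarithms. Under polynomial overlap tails, the regret exponent doubles, until it reaches $1/2$. Ordinary retargeting cannot achieve this with any weights. Our learner differs from it in two ways: its weights depend on the policy being evaluated, and, as a result, its reference policy affects what is learned.

\subsection{Problem set up}\label{sec:setup}

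Let $\A$ be a set of $m\ge2$ actions. A \emph{population} $P$ is a law of covariates $X\in\X$ and potential outcomes $Y(a)\in[0,1]$, $a\in\A$. Write $P_X$ for the law of $X$ and
\[
\mu(a\mid x)=\E[Y(a)\mid X=x],\qquad \Delta(a\mid x)=\max_{a'\in\A}\mu(a'\mid x)-\mu(a\mid x).
\]
We observe $n\ge2$ independent copies of $(X,A,Y)$. The action $A$ is drawn from a known propensity $\phi(\cdot\mid X)$, independently of the potential outcomes given $X$, and $Y=Y(A)$.

A policy $\pi$ takes action $a$ at $x$ with probability $\pi(a\mid x)$. Its value is $V(\pi)=\E[\sum_a\pi(a\mid X)\mu(a\mid X)]$, and its regret on $S\subseteq\X$ is
\[
\Reg_S(\pi)=\E\Big[\one_S(X)\sumA\pi(a\mid X)\Delta(a\mid X)\Big].
\]
Thus $\Reg(\pi)=\Reg_\X(\pi)$ is the regret on the original population against the unconstrained optimum. The retargeted objective of \citet{kallus2021a}, with weights $w$ and reference policy $\rho$, is
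\[
R(\pi;w,\rho)=\E\Big[w(X)\sumA\big(\pi(a\mid X)-\rho(a\mid X)\big)\mu(a\mid X)\Big].
\]

We are given a class $\Pi_0$ of deterministic policies with $\log|\Pi_0|\le D$, where $1\le D\le n$. Section~\ref{sec:vc} treats infinite classes. Let $\eta=\min_{\pi\in\Pi_0}\Reg(\pi)$. The class is \emph{well-specified} if $\eta=0$. A learner maps the data and $\phi$ to a policy, which need not lie in $\Pi_0$.

All sets and maps are taken to be measurable. Constants $c,C>0$, and those implicit in $\asymp$, depend only on $m$ and, where it appears, on the tail exponent $\gamma$.

\subsection{Related Literature}\label{sec:lit}

\paragraph{Policy learning under limited overlap.}
Root-$n$ regret bounds under overlap conditions are given by \citet{kitagawa2018}, \citet{athey2021}, and \citet{zhou2023}. The latter two scale with the semiparametric efficiency bound, which is infinite when propensities have too much mass near zero \citep{khan2010}. Clipping trades this variance for bias; see \citet{liu2026} for a recent treatment. Pessimistic learning \citep{jin2022} needs overlap only for the optimal policy, but in our setting the rarely taken action may be the optimal one. One can also extrapolate using structure in $\mu$ \citep{mou2023}, which we do not assume.

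Retargeting builds on the overlap weights of \citet{crump2009} and \citet{li2018}. The work closest to ours is the exchange between \citet{kallus2021a,kallus2021b} and \citet{li2021}. It studies how the weights affect variance, curvature, and the value gap between policies. It does not give an improved minimax rate on the original population, and we know of no later work that derives one from the placement of overlap.

\paragraph{Random data collection and stable voting.}
\citet{chen2020} study worst-case data values observed through a random collection process, for mean estimation and regression. Our criterion is of the same type, except that their estimators use the law of the process, while ours is unknown and may depend on the outcome model. \citet{bansak2023} study prediction under random distribution shifts.

Several of our tools come from classification. Minimizing relative entropy plus a hinge loss on votes is maximum entropy discrimination \citep{jaakkola1999}, and the use of voting margins goes back to \citet{schapire1998}. Controlling the effect of deleted data through a small dual solution is the idea behind leave-one-out bounds for support vector machines \citep{vapnik1998} and stable compression \citep{bousquet2020}. Our noise bound uses an offset process in the sense of \citet{liang2015}. Here the deleted data form an entire, arbitrarily dependent subpopulation, and the hinge loss involves optimal actions that are never observed.

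\section{The Minimax Regret on the Original Population}\label{sec:minimax}

We first separate how much poor overlap there is from where it lies. We then state the minimax regret and show what the improvement requires. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Neutral Designs}

Fix a nondecreasing function $q:(0,1]\to(0,1/m]$, known to the learner, and let
\[
H(u;\phi)=\Big\{x:\min_{a\in\A}\phi(a\mid x)<q(u)\Big\}.
\]
We say that $\phi$ has \emph{profile} $q$ if
\begin{equation}\label{eq:profile}
P_X\big(H(u;\phi)\big)\le u\qquad\text{for all }u\in(0,1].
\end{equation}
That is, $q$ bounds the quantiles of the smallest propensity from below. Our main example is the polynomial profile $q(u)=u^{1/\gamma}/m$ with $\gamma>0$. For instance, a probit propensity whose index is Gaussian with variance $v$ has $\gamma=1/v$, up to slowly varying factors. If \eqref{eq:profile} holds with equality, $\gamma\le1$, and the outcome variances are bounded below, then the uniform efficiency bound $\Omega(\one,\rho)$ of \citet{kallus2021a} is infinite for every $\rho$.

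A \emph{neutral design} for $P$ is a probability law $Q$ on propensities with profile $q$ such that
\begin{equation}\label{eq:neutral}
Q\big(\{\phi:x\in H(u;\phi)\}\big)\le u\qquad\text{for all }x\in\X,\ u\in(0,1].
\end{equation}
In words, no covariate value has more than probability $u$ of falling among the worst-covered fraction $u$ of the population. A single $\phi$ is drawn from $Q$, and it generates all $n$ observations. The learner sees $\phi$ but not $Q$.

For example, take any propensity with profile $q$. If $X$ indexes equally sized clinics, then randomly permuting the propensities across clinics gives a neutral design. If $X$ is uniform on a sphere, then so does randomly rotating the propensity. More generally, $Q$ can be read as an analyst's prior for $\phi$ given $P$. Condition~\eqref{eq:neutral} restricts only one-point marginals. It permits any dependence across covariate values, it lets $Q$ depend on $P$, and it does not restrict which action the historical decision makers favored.

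Define the minimax regret
\[
\mathcal M(n,D,q)=\sup_{(\X,\Pi_0):\,\log|\Pi_0|\le D}\ \inf_{\hat\pi}\ \sup_{P:\,\eta=0}\ \sup_{Q\text{ neutral for }P}\ \E\Reg(\hat\pi),
\]
where the expectation is over $\phi\sim Q$ and the data.

\subsection{The Rate}

The answer is expressed through the function
\begin{equation}\label{eq:r}
r(u)=u\,\min\left\{1,\ uD,\ \sqrt{\frac{D}{nq(u)}},\ D\sqrt{\frac{u}{nq(u)}}\right\}.
\end{equation}
Let $u_j=2^{-j}$, and let $J$ be the first $j\ge1$ with $nu_jq(u_j)<1$. Since $q\le1/2$, we have $J\le\log_2n$. Put
\[
k_j=1+\log\max\Big\{1,\frac1{u_jD}\Big\},\qquad
\mathcal R=\Big(\sum_{j=1}^J\big(k_j\,r(u_j)\big)^{1/3}\Big)^3 .
\]

\begin{theorem}\label{thm:main}
For every $n$, $D$, and $q$,
\[
c\sup_{0<u\le1}r(u)\ \le\ \mathcal M(n,D,q)\ \le\ C\mathcal R,\qquad
\mathcal R\le C(\log n)^4\sup_{0<u\le1}r(u).
\]
Moreover, the learner of Section~\ref{sec:learner} satisfies $\E\Reg(\hat\pi)\le C(\eta+\mathcal R)$ for every population, well-specified or not, and every neutral design.
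\end{theorem}

The lower bound holds even for a known $Q$ that does not depend on the outcomes. The last statement shows that approximate specification suffices: the approximation error is multiplied by a constant that does not depend on overlap.

To interpret \eqref{eq:r}, consider a region of mass $u$ with smallest propensity $q(u)$. Value estimates on it have variance of order $u/(nq(u))$. If $uD\ge1$, about $uD$ of the class's entropy $D$ must be resolved inside the region, which costs $u\sqrt{D/(nq(u))}$, and never more than $u$. If $uD<1$, the rest of the population settles what to do in the region, except with probability about $uD$. This gives the other two terms.

\begin{corollary}\label{cor:poly}
Let $q(u)=u^{1/\gamma}/m$. Then $\sup_u r(u)$ has the following order.
\begin{center}
\begin{tabular}{lll}\toprule
Overlap tail & Sample size & Rate\\\midrule
$\gamma>1/2$ & any & $\sqrt{D/n}$\\
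$\gamma<1/2$ & $n\le D^{1+1/\gamma}$ & $(D/n)^{\gamma}$\\
$1/3<\gamma<1/2$ & $n>D^{1+1/\gamma}$ & $D^{(1-\gamma)/(2\gamma)}\,n^{-1/2}$\\
$\gamma<1/3$ & $n>D^{1+1/\gamma}$ & $D\,n^{-2\gamma/(1+\gamma)}$\\\bottomrule
\end{tabular}
\end{center}
In the first three rows, $\mathcal M$ and $\mathcal R$ equal the stated rate up to constants. In the last, they lie between $c$ and $C\log n$ times the stated rate.
\end{corollary}

For $\gamma>1/2$, we therefore learn at the same rate as in a randomized trial of the same size. For $\gamma>1/3$, poor overlap worsens only the dependence on the class. Theorem~\ref{thm:main} covers the boundary values $\gamma\in\{1/3,1/2\}$ up to logarithms.

\subsection{What the Improvement Requires}

For comparison, let
\[
\bar r(u)=u\min\Big\{1,\sqrt{D/(nuq(u))}\Big\}.
\]
Under the polynomial profile, $\sup_u\bar r(u)\asymp(D/n)^{\min\{1/2,\,\gamma/(1+\gamma)\}}$. This is the familiar rate from balancing the bias and variance of trimming. Dropping either premise returns us to it.

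\begin{theorem}\label{thm:both}
For each statement below, there is a class with $\log|\Pi_0|\le D$ such that the statement holds for every learner $\hat\pi$.
\begin{enumerate}
\item[(a)] For some population with $\eta=0$ and some fixed $\phi$ with profile $q$, we have $\E\Reg(\hat\pi)\ge c\sup_u\bar r(u)$.
\item[(b)] For some population and some neutral design, we have $\E[\max_{\pi\in\Pi_0}V(\pi)-V(\hat\pi)]\ge c\sup_u\bar r(u)$.
\end{enumerate}
\end{theorem}

Part (a) is the standard hypercube bound. Part (b) shows that neutrality is too weak to help on its own: without correct specification, effects of opposite signs can cancel everywhere except in the poorly covered region.

Even with both premises, choosing one good population is not enough. Consider the ideal efficient estimator analyzed by \citet{kallus2021a}, which is given the true $\mu$:
\[
\tilde V_n(\pi;w)=\frac1n\sum_{i=1}^nw(X_i)\Big(\sumA\pi(a\mid X_i)\mu(a\mid X_i)+\frac{\pi(A_i\mid X_i)}{\phi(A_i\mid X_i)}\big(Y_i-\mu(A_i\mid X_i)\big)\Big).
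\]

\begin{lemma}\label{lem:single}
Let $m=2$ and $q(u)=u^{1/\gamma}/2$, and let $\Pi_0$ be the linear policies in the plane. For every $n$, there are a population with $\eta=0$ and a neutral design under which the following holds with probability at least $c$. For every positive $w$, every maximizer of $\tilde V_n(\cdot\,;w)$ over $\Pi_0$ has regret at least $c\,n^{-\gamma/(1+\gamma)}$.
\end{lemma}

The lemma covers weights chosen after seeing the data. For $\gamma<1$, all such learners are polynomially slower on this class than the one we construct next (see Section~\ref{sec:vc}).

\section{Policy-Dependent Retargeting}\label{sec:method}

In Lemma~\ref{lem:single}, some rival policy differs from the optimal one only where overlap is poor. Noise decides between the two, however we weight that region. Yet the data elsewhere have refuted many similar rivals, and under a neutral design this is evidence against the remaining one. We use this evidence by letting the policies vote.

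\subsection{The Role of the Reference Policy}

For a distribution $\nu$ on $\Pi_0$, let $p_\nu(a\mid x)=\sum_{\pi\in\Pi_0}\nu(\pi)\pi(a\mid x)$ be the vote for action $a$. With $\theta=1/(4m)$, define weights and two policies by
\[
w_\nu(x)=\sumA\big(p_\nu(a\mid x)-\theta\big)_+,\qquad
\bar\pi_\nu(a\mid x)=\frac{(p_\nu(a\mid x)-\theta)_+}{w_\nu(x)},
\]
\[
\pi_\nu(a\mid x)=\frac{(p_\nu(a\mid x)-2\theta)_+}{\sum_{a'}(p_\nu(a'\mid x)-2\theta)_+}.
\]
Both denominators lie in $[1/2,1]$. We use $\bar\pi_\nu$ to score $\nu$ on regions already learned, and we deploy $\pi_\nu$. For $B\subseteq\X$, define the convex loss
\[
\ell_B(\nu)=\E\Big[\one_B(X)\sumA\Delta(a\mid X)\big(p_\nu(a\mid X)-\theta\big)_+\Big].
\]

\begin{lemma}\label{lem:vote}
For all $\nu,\nu'$, $B$, $x$, and every policy $\rho$:
\begin{enumerate}
\item[(a)] $0\le R(\bar\pi_\nu;w_\nu\one_B,\rho)+\ell_B(\nu)\le\Reg_B(\rho)$.
\item[(b)] If $\frac12\|\nu-\nu'\|_1\le\theta$, then $\Reg_B(\pi_{\nu'})\le2\ell_B(\nu)$.
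\item[(c)] $\|\pi_\nu(\cdot\mid x)-\pi_{\nu'}(\cdot\mid x)\|_1\le4\|p_\nu(\cdot\mid x)-p_{\nu'}(\cdot\mid x)\|_1\le4\|\nu-\nu'\|_1$.
\end{enumerate}
\end{lemma}

With fixed weights, the reference policy only adds a constant to the objective. With weights $w_\nu$, it changes the maximizer. Part (a) shows that we want it to be nearly optimal. The retargeted objective, which we can estimate, is then close to $-\ell_B$, which involves the unobserved gaps $\Delta$.

\subsection{The Support Population}

Let $\nu_0$ be uniform on $\Pi_0$. For $\lambda>0$, let $\nu_B$ be the unique minimizer of
\[
F_B(\nu)=\KL(\nu\|\nu_0)+\lambda\ell_B(\nu).
\]
The next lemma bounds what we lose by ignoring part of the population.

\begin{lemma}\label{lem:support}
Every $\nu_B$ has full support and satisfies
\begin{equation}\label{eq:pyth}
F_B(\nu)-F_B(\nu_B)\ge\KL(\nu\|\nu_B)\qquad\text{for all }\nu.
\end{equation}
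There is a probability distribution $P^\circ\ll P_X$, depending only on $P$, $\Pi_0$, and $\lambda$, such that for every $H\subseteq\X$, with $B=\X\setminus H$,
\begin{equation}\label{eq:delete}
F_B(\nu_\X)-F_B(\nu_B)+\lambda\ell_H(\nu_\X)\le4m(D+\lambda\eta)\,P^\circ(H).
\end{equation}
\end{lemma}

We call $P^\circ$ the \emph{support population}, by analogy with support vectors. Suppose $\eta=0$. The lemma says that, once we have fitted the vote outside $H$, a vote that performs well on $H$ lies within relative entropy $4mD\,P^\circ(H)$ of it. We never estimate $P^\circ$. What matters is that it does not depend on $\phi$. Hence a neutral design gives $\E P^\circ(H(u;\phi))\le u$, however concentrated $P^\circ$ may be.

\subsection{Learning from Good Overlap to Poor}\label{sec:learner}

Let $H_1=\X$ and $H_j=H(u_{j-1};\phi)$ for $2\le j\le J$. Partition $\X$ into the layers
\[
S_j=H_j\setminus H_{j+1}\quad(j<J),\qquad S_J=H_J,
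\]
and let $B_j=\X\setminus H_j$ be the union of the layers before $S_j$. If $\phi$ has profile $q$, then $P_X(H_j)\le2u_j$. For $j<J$, all propensities on $S_j$ are at least $q(u_j)$.

The tuning parameters depend only on $n,m,D,q$. Define
\begin{gather*}
\sigma_j=\min\Big\{u_j,\sqrt{\frac{u_j}{nq(u_j)}}\Big\},\qquad s_j=\sum_{i\le j}\sigma_i,\qquad g_j=\min\big\{u_jD,\sqrt{u_jD}\big\},\\
t_j=k_j\min\{u_j,g_js_j\},\qquad b_j=\frac1{2J}+\frac{t_j^{1/3}}{2\sum_{i\le J}t_i^{1/3}},\\
\Lambda_j=\frac{c_1b_j\sqrt{\max\{1,u_jD\}}}{k_js_j},\qquad\lambda_j=b_j\Lambda_j,\qquad c_1=\frac{\theta^2}{2048\,m}.
\end{gather*}
Here $s_j$ is the noise level of the first $j$ layers, and $b_j$ is the share of the sample given to stage $j$. Take disjoint folds $I_1,\dots,I_J$ of sizes $n_j=\lfloor b_jn\rfloor$. Since $n\ge2^J\ge2J$, we have $b_jn\ge1$ and so $n_j\ge b_jn/2$. On fold $j$, estimate the retargeted objective by
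\[
\hat R_j(\pi;w,\rho)=\frac1{n_j}\sum_{i\in I_j}w(X_i)\frac{\pi(A_i\mid X_i)-\rho(A_i\mid X_i)}{\phi(A_i\mid X_i)}Y_i .
\]

We define $\hat\pi$ one layer at a time. At stage $j=1,\dots,J$, it has already been defined on $B_j$. We choose $\hat\nu_j$ to maximize
\begin{equation}\label{eq:learner}
\lambda_j\hat R_j(\bar\pi_\nu;\,w_\nu\one_{B_j},\,\hat\pi)
+\one\{j<J\}\,\Lambda_j\hat R_j(\pi_\nu;\,\one_{S_j},\,\mathbf 0)-\KL(\nu\|\nu_0)
\end{equation}
over distributions $\nu$ on $\Pi_0$, and we set $\hat\pi=\pi_{\hat\nu_j}$ on $S_j$. The first term retargets to the region of better overlap, with the policy already learned there as the reference. The second uses the data in the current layer, and it is dropped in the last layer, where the data may be uninformative.

Our main bound holds for each fixed propensity, with no neutrality assumption.

\begin{theorem}\label{thm:fixed}
Let $P$ be any population, and let $P_j^\circ$ be its support population at $\lambda=\lambda_j$. For every $\phi$ with profile $q$,
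\[
\E\Reg(\hat\pi)\le C\sum_{j=1}^J\Big(1+\frac{P_j^\circ(H_j)}{u_j}\Big)\Big(\frac{t_j}{b_j^2}+u_j\eta\Big).
\]
Moreover, $\sum_jt_j/b_j^2\le C\mathcal R$.
\end{theorem}

The propensity enters only through the ratios $P_j^\circ(H_j)/u_j$. Thus any fixed propensity gives the fast rate if its poorly covered regions are not overrepresented in the support populations. Under a neutral design, each ratio has mean at most $2$.

\section{Discussion}\label{sec:discussion}

\subsection{Infinite Policy Classes}\label{sec:vc}

Let $m=2$, and let $\Pi_0$ be well-specified with Vapnik--Chervonenkis dimension $d\ge1$. Put $D=d\log(n+1)$ and suppose $D\le n$. Given $2n$ observations, keep one policy for each pattern of actions on the first $n$ covariates. By Sauer's lemma, at most $e^D$ policies remain. The one that matches an optimal policy on these points disagrees with it on a set of expected mass at most $CD/n$ \citep{blumer1989}. These covariates are independent of $\phi$, so we may condition on them and apply Theorem~\ref{thm:main} to the other $n$ observations. Since $\mathcal R\ge r(1/2)\ge D/(4n)$, the expected regret is at most $C\mathcal R$.

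For linear policies, and for any other class of fixed dimension, the regret under the polynomial profile is therefore at most $n^{-\min\{1/2,\,2\gamma/(1+\gamma)\}}$, up to logarithmic factors. The lower bound with $D=1$ uses only two policies, so no better exponent holds for all such classes.

\subsection{When the Design Is Not Neutral}

Neutrality cannot be checked from a single propensity, so it matters how the guarantee degrades without it. If \eqref{eq:neutral} holds only with $\Gamma u$ on the right, for some $\Gamma\ge1$, then Theorem~\ref{thm:fixed} gives regret at most $C\Gamma(\eta+\mathcal R)$. The learner need not know $\Gamma$.

Now let $\phi$ be an arbitrary propensity with the polynomial profile, and let $\eta=0$. Using $P_j^\circ(H_j)\le1$, $t_j\le k_ju_jDs_j$, $k_j\le2J$, and $b_j\ge1/(2J)$ in Theorem~\ref{thm:fixed}, we obtain
\[
\E\Reg(\hat\pi)\le CDJ^5\max_j\sigma_j\le CD(\log n)^5\,n^{-\min\{1/2,\,\gamma/(1+\gamma)\}}.
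\]
By Theorem~\ref{thm:both}(a), the exponent of $n$ is the best possible, although the dependence on $D$ is worse than in the lower bound. For a class of fixed dimension, one learner thus attains the optimal exponent under both neutral and adversarial placement.

\subsection{Limitations}

Our results concern statistical rates. The constants are conservative, the objective \eqref{eq:learner} is not concave, and we offer neither an efficient implementation nor an empirical study. We take $\phi$ and $q$ as known. The output is a thresholded vote over $\Pi_0$ on each layer, so it is less interpretable than a member of $\Pi_0$. We do not know whether the same rates are attainable when the output must lie in $\Pi_0$, or whether the remaining logarithmic factors are necessary.

\section{Conclusion}

We formalized the two premises behind retargeting and found the regret that they permit on the original population. Together they double the regret exponent under poor overlap, up to the root-$n$ limit, while neither improves it alone. Maximizing one retargeted value estimate does not realize this gain. It is realized by weights that depend on the candidate policy, centered at a reference policy learned where overlap is better.

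\appendix

\section{Omitted Proofs}\label{sec:proofs}

\subsection{Upper Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:vote}]
Both $\bar\pi_\nu$ and $\rho$ sum to one over actions, so we may replace $\mu$ by $-\Delta$ in $R$. This gives
\[
R(\bar\pi_\nu;w_\nu\one_B,\rho)=-\ell_B(\nu)+\E\Big[\one_B(X)w_\nu(X)\sumA\rho(a\mid X)\Delta(a\mid X)\Big],
\]
and (a) follows from $0\le w_\nu\le1$. In (b), we have $p_{\nu'}\le p_\nu+\theta$, so $\pi_{\nu'}\le2(p_{\nu'}-2\theta)_+\le2(p_\nu-\theta)_+$. For (c), apply
\[
\Big\|\frac v{\|v\|_1}-\frac{v'}{\|v'\|_1}\Big\|_1\le\frac{2\|v-v'\|_1}{\|v\|_1}
\]
to the thresholded vote vectors, whose norms are at least $1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:support}]
The loss $\ell_B$ is convex and Lipschitz, while $t\log t$ has slope $-\infty$ at zero. Hence $\nu_B$ has full support. Write $K(\nu)=\KL(\nu\|\nu_0)$. Optimality of $\nu_B$ and convexity of $\ell_B$ give
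\[
\langle\nabla K(\nu_B),\nu-\nu_B\rangle+\lambda\ell_B(\nu)-\lambda\ell_B(\nu_B)\ge0.
\]
Since $K(\nu)-K(\nu_B)=\langle\nabla K(\nu_B),\nu-\nu_B\rangle+\KL(\nu\|\nu_B)$, we obtain \eqref{eq:pyth}.

For $z:\A\times\X\to[0,1]$, let
\[
\mathcal L(\nu,z)=K(\nu)+\lambda\,\E\Big[\sumA z(a,X)\Delta(a\mid X)\big(p_\nu(a\mid X)-\theta\big)\Big].
\]
Then $F_\X(\nu)=\max_z\mathcal L(\nu,z)$. The function $\mathcal L$ is convex and continuous in $\nu$ on a simplex. It is affine and weak$^*$ continuous in $z$ on a weak$^*$ compact convex subset of $L^\infty(P_X)^m$. By the minimax theorem \citep{sion1958}, there is a $z$ such that
\begin{equation}\label{eq:dual}
\mathcal L(\nu,z)\ge F_\X(\nu_\X)\ge0\qquad\text{for all }\nu.
\end{equation}
Fix this $z$ and define the measure $\alpha(H)=\lambda\E[\one_H(X)\sum_az(a,X)\Delta(a\mid X)]$.

First apply \eqref{eq:dual} to the point mass at a best policy in $\Pi_0$. This gives $0\le D+\lambda\eta-\theta\alpha(\X)$, so
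\[
\alpha(\X)\le4m(D+\lambda\eta).
\]
Next apply \eqref{eq:dual} to $\nu_B$. On $B$ use $z(p-\theta)\le(p-\theta)_+$, and on $H$ use $p-\theta\le1$. This gives
\[
F_\X(\nu_\X)\le\mathcal L(\nu_B,z)\le F_B(\nu_B)+\alpha(H).
\]
Since $F_\X=F_B+\lambda\ell_H$, \eqref{eq:delete} holds with $P^\circ=\alpha/\alpha(\X)$, or with $P^\circ=P_X$ if $\alpha=0$.
\end{proof}

The next lemma controls sampling noise relative to a fixed vote. Its bounds do not involve the size of $\Pi_0$.

\begin{lemma}\label{lem:noise}
Let $W_1,\dots,W_N$ be independent copies of $W=(X,A,Y)$. Suppose bounded functions $f_\nu$ satisfy
\[
|f_\nu(W)-f_{\nu'}(W)|\le L(W)\,\|p_\nu(\cdot\mid X)-p_{\nu'}(\cdot\mid X)\|_1,
\]
where $L\le N\beta$ and $\E L(W)^2\le N\beta^2$. Fix $\bar\nu$ with full support, put $\bar f_\nu=f_\nu-f_{\bar\nu}$, and let
\[
M=\sup_\nu\Big\{\frac1N\sum_{i=1}^N\bar f_\nu(W_i)-\E\bar f_\nu(W)-\frac14\KL(\nu\|\bar\nu)\Big\}\ge0.
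\]
Then $\E M\le14m\beta^2$, and $\E e^{kM}\le e$ whenever $1\le k\le1/(8\sqrt m\,\beta)$.
\end{lemma}

\begin{proof}
Let $\zeta_i$ be independent standard normals, and let $c_0=2/\E|\zeta_1|$, so that $c_0^2<7$. Define
\[
M'=\sup_\nu\Big\{\frac{c_0}N\sum_i\zeta_i\bar f_\nu(W_i)-\frac14\KL(\nu\|\bar\nu)\Big\}.
\]
For every convex increasing $\Phi$, we have $\E\Phi(M)\le\E\Phi(M')$. Indeed, ghost-sample symmetrization replaces the centered average by $\frac2N\sum_i\epsilon_i\bar f_\nu(W_i)$, with random signs $\epsilon_i$, and leaves the deterministic penalty unchanged. Jensen's inequality then replaces $2\epsilon_i$ by $c_0\epsilon_i|\zeta_i|$.

Condition on the data, and put $L_i=L(W_i)$ and $U=N^{-2}\sum_iL_i^2$. With further independent standard normals $\zeta_{ia}$, let
\[
G(\pi)=\frac{c_0\sqrt m}N\sum_iL_i\sumA\zeta_{ia}\pi(a\mid X_i),\qquad\pi\in\Pi_0 .
\]
Each $G(\pi)$ is centered normal with variance $c_0^2mU$. Since $\|v\|_1^2\le m\|v\|_2^2$ on $\mathbb R^m$, the increments of $\nu\mapsto\sum_\pi\nu(\pi)G(\pi)$ have at least the variance of those of the process defining $M'$. The Sudakov--Fernique inequality states that, of two bounded Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum \citep[Theorem~2.2.3]{adler2007}. By this inequality, the Gibbs variational formula, and Jensen's inequality,
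\begin{align*}
\E_\zeta M'&\le\E_\zeta\sup_\nu\Big\{\sum_\pi\nu(\pi)G(\pi)-\frac14\KL(\nu\|\bar\nu)\Big\}\\
&=\frac14\E_\zeta\log\sum_\pi\bar\nu(\pi)e^{4G(\pi)}\le2c_0^2mU\le14mU.
\end{align*}
As $\E U\le\beta^2$, the first claim follows.

Since $|\bar f_\nu(W_i)|\le2L_i$, the variable $M'$ is a $2c_0\sqrt U$-Lipschitz function of $(\zeta_i)$. An $l$-Lipschitz function $h$ of a standard normal vector satisfies $\E e^{k(h-\E h)}\le e^{k^2l^2/2}$ \citep[Theorem~5.5]{boucheron2013}. Hence, for $k\ge1$,
\[
\E_\zeta e^{kM'}\le\exp(14mkU+14k^2U)\le\exp(28mk^2U).
\]
The last exponent is a sum of independent terms $28mk^2L_i^2/N^2$, each at most $28mk^2\beta^2\le1$. Using $e^y\le1+2y$ on $[0,1]$, we get $\E e^{kM'}\le\exp(56mk^2\beta^2)\le e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Fix a stage $j$ and condition on the earlier folds. Drop the subscript $j$ from $B,H,S,b,\lambda,\Lambda,\hat\nu$. Let $\rho$ be the policy already learned on $B$. Take $\nu_B$ and $\nu_\X$ from Lemma~\ref{lem:support}; neither depends on the data. Put
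\[
\kappa=4m(D+\lambda\eta)P_j^\circ(H),\qquad
\beta=\frac{8\sqrt m\,\Lambda s_j}{b}=\frac{8\sqrt m\,c_1\sqrt{\max\{1,u_jD\}}}{k_j}.
\]

\emph{Step 1: the estimation error.}
Let $\hat\Psi(\nu)$ be the sum of the first two terms of \eqref{eq:learner}, and let
\[
\Psi(\nu)=\lambda R(\bar\pi_\nu;w_\nu\one_B,\rho)+\Lambda R(\pi_\nu;\one_S,\mathbf 0),\qquad Z=\hat\Psi-\Psi.
\]
The quantity $\hat\Psi(\nu)$ is the average over fold $j$ of
\begin{align*}
f_\nu(W)=\frac{Y}{\phi(A\mid X)}\Big(&\lambda\one_B(X)\sumA\big(p_\nu(a\mid X)-\theta\big)_+\big(\one\{a=A\}-\rho(A\mid X)\big)\\
&+\one\{j<J\}\,\Lambda\one_S(X)\,\pi_\nu(A\mid X)\Big).
\end{align*}
Let $j'=\min\{j,J-1\}$. By Lemma~\ref{lem:vote}(c) and $\lambda\le\Lambda$, the Lipschitz condition of Lemma~\ref{lem:noise} holds with
\[
L(W)=4\Lambda\,\one\{X\in S_1\cup\dots\cup S_{j'}\}/\phi(A\mid X).
\]
For $i\le j'$, we have $nu_iq(u_i)\ge1$. Therefore $\sigma_i^2=u_i/(nq(u_i))$ and $1/(nq(u_i))\le\sigma_i$. Using $n_j\ge bn/2$ and $P_X(S_i)\le2u_i$, we find
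\[
\frac L{n_j}\le\frac{8\Lambda s_j}b\le\beta,\qquad
\frac{\E L^2}{n_j}\le\frac{32\Lambda^2}{bn}\sum_{i\le j'}\frac{2mu_i}{q(u_i)}=\frac{64m\Lambda^2}b\sum_{i\le j'}\sigma_i^2\le\beta^2 .
\]
So Lemma~\ref{lem:noise} applies to $f_\nu$ and to $-f_\nu$ with $\bar\nu=\nu_B$. Call the two suprema $M_+$ and $M_-$.

If $j<J$, then $\hat\Psi$ is unbiased for $\Psi$. If $j=J$, it omits the second term of $\Psi$. By Lemma~\ref{lem:vote}(c) and Pinsker's inequality, the values of that term at $\nu$ and $\nu_B$ differ by at most
\[
8\Lambda u_J\sqrt{2\KL(\nu\|\nu_B)}\le\tfrac14\KL(\nu\|\nu_B)+128\Lambda^2u_J^2\le\tfrac14\KL(\nu\|\nu_B)+\beta^2,
\]
where we used $u_J=\sigma_J\le s_J$ and $m\ge2$. In both cases,
\begin{equation}\label{eq:Z}
\pm\big(Z(\nu)-Z(\nu_B)\big)\le\tfrac12\KL(\nu\|\nu_B)+M_\pm+\beta^2\qquad\text{for all }\nu.
\end{equation}

Let $\Xi=M_++M_-+2\beta^2$. We claim that
\begin{equation}\label{eq:Xi}
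\E(\Xi-\theta^2/8)_+\le Cu_jD .
\end{equation}
If $u_jD\ge1$, then $\E\Xi\le(28m+2)\beta^2\le Cu_jD$. If $u_jD<1$, then $2\beta^2\le\theta^2/16$, so
\[
(\Xi-\theta^2/8)_+\le(M_+-\theta^2/32)_++(M_--\theta^2/32)_+.
\]
In this case $k=32k_j/\theta^2\ge1$ satisfies $k\beta=1/(8\sqrt m)$. Since $y_+\le e^{ky}$, Lemma~\ref{lem:noise} gives $\E(M_\pm-\theta^2/32)_+\le e^{1-k_j}=u_jD$. This proves \eqref{eq:Xi}.

\emph{Step 2: comparison with $\nu_\X$.}
By Lemma~\ref{lem:vote}(a), up to a constant that does not depend on $\nu$,
\[
\Psi(\nu)=-\lambda\ell_B(\nu)-\Lambda\Reg_S(\pi_\nu)+\varepsilon(\nu),\qquad0\le\varepsilon(\nu)\le\lambda\Reg_B(\rho).
\]
Because $\hat\nu$ maximizes \eqref{eq:learner}, it follows that
\[
F_B(\hat\nu)+\Lambda\Reg_S(\pi_{\hat\nu})\le F_B(\nu_\X)+\Lambda\Reg_S(\pi_{\nu_\X})+\lambda\Reg_B(\rho)+Z(\hat\nu)-Z(\nu_\X).
\]
Subtract $F_B(\nu_B)$ from both sides. Apply \eqref{eq:Z} and \eqref{eq:pyth} at both $\hat\nu$ and $\nu_\X$, and use $\Reg_S(\pi_{\nu_\X})\le2\ell_H(\nu_\X)$ from Lemma~\ref{lem:vote}(b). This yields
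\begin{align}
\tfrac12\KL(\hat\nu\|\nu_B)+\Lambda\Reg_S(\pi_{\hat\nu})
&\le\tfrac32\big(F_B(\nu_\X)-F_B(\nu_B)\big)+2\Lambda\ell_H(\nu_\X)+\lambda\Reg_B(\rho)+\Xi\notag\\
&\le\frac{2\kappa}b+\lambda\Reg_B(\rho)+\Xi=:T.\label{eq:basic}
\end{align}
The second line uses \eqref{eq:delete}, $\Lambda=\lambda/b$, and $b\le1$.

\emph{Step 3: small errors do not overturn the vote.}
Suppose $T\le\theta^2/4$. Then $\KL(\hat\nu\|\nu_B)\le\theta^2/2$ by \eqref{eq:basic}, and $\KL(\nu_\X\|\nu_B)\le\kappa\le\theta^2/8$ by Lemma~\ref{lem:support}. Pinsker's inequality gives $\frac12\|\hat\nu-\nu_\X\|_1\le\theta/2+\theta/4$. Hence, by Lemma~\ref{lem:vote}(b) and \eqref{eq:delete},
\[
\Reg_S(\pi_{\hat\nu})\le2\ell_H(\nu_\X)\le2\kappa/\lambda .
\]
If instead $T>\theta^2/4$, then $\Lambda\Reg_S(\pi_{\hat\nu})\le T\le2(T-\theta^2/8)$. In both cases,
\begin{equation}\label{eq:stage}
\Reg_S(\pi_{\hat\nu})\le\frac{4\kappa}\lambda+2b\Reg_B(\rho)+\frac2\Lambda(\Xi-\theta^2/8)_+ .
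\end{equation}

\emph{Step 4: summing over layers.}
Take expectations in \eqref{eq:stage} and use \eqref{eq:Xi}. Our choice of parameters gives
\[
\frac{u_jD}{\Lambda_j}\le\frac{u_jD}{\lambda_j}=\frac{k_jg_js_j}{c_1b_j^2}.
\]
When $g_js_j\le u_j$, we conclude that
\begin{equation}\label{eq:rec}
\E\Reg_{S_j}(\hat\pi)\le2b_j\,\E\Reg_{B_j}(\hat\pi)+C\Big(1+\frac{P_j^\circ(H_j)}{u_j}\Big)\Big(\frac{t_j}{b_j^2}+u_j\eta\Big).
\end{equation}
When $g_js_j>u_j$, \eqref{eq:rec} holds because $\Reg_{S_j}(\hat\pi)\le2u_j\le2t_j$. Now $B_1=\varnothing$, each stage adds $S_j$ to $B_j$, and $\prod_j(1+2b_j)\le e^2$. Iterating \eqref{eq:rec} proves the first claim.

For the second claim, the definition of $b_j$ gives $\sum_jt_j/b_j^2\le4(\sum_jt_j^{1/3})^3$. Checking the cases $u_iD\le1$ and $u_iD>1$ shows that $r(u_i)=\min\{u_i,g_i\sigma_i\}$. For $i\le j$, both $u_j/u_i$ and $g_j/g_i$ are at most $2^{-(j-i)/2}$, and $k_j\le(1+j-i)k_i$. Therefore
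\[
t_j\le k_j\sum_{i\le j}\min\{u_j,g_j\sigma_i\}\le\sum_{i\le j}(1+j-i)\,2^{-(j-i)/2}\,k_i\,r(u_i).
\]
Take cube roots, use their subadditivity, and sum over $j$. This gives $\sum_jt_j^{1/3}\le C\mathcal R^{1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, upper bounds]
The distributions $P_j^\circ$ do not depend on $\phi$. By Fubini's theorem and \eqref{eq:neutral},
\[
\E_{\phi\sim Q}P_j^\circ(H_j)=\int Q(x\in H_j)\,dP_j^\circ(x)\le2u_j .
\]
Averaging Theorem~\ref{thm:fixed} over $\phi$ gives $\E\Reg(\hat\pi)\le C(\eta+\mathcal R)$. Since $k_j\le2J$, we also have $\mathcal R\le2J^4\sup_ur(u)$.
\end{proof}

\subsection{Lower Bounds}

Label the actions $1,\dots,m$, fix $u\in(0,1]$, and put $d=\lfloor D\rfloor\ge D/2$. It suffices to prove each bound for this fixed $u$. We use two facts repeatedly.

First, for $H\subseteq\X$, let $\phi_H$ be uniform over actions outside $H$. On $H$, let it give probability $q(u)$ to action $2$ and split the rest equally. The set $H(v;\phi_H)$ is empty for $v\le u$ and is contained in $H$ for $v>u$. So $\phi_H$ has profile $q$ if $P_X(H)\le u$. If in addition $H$ is random and contains each point with probability at most $u$, then the law of $\phi_H$ is neutral.

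Second, let $\xi$ be a uniform random sign, and let $\delta=\frac18\min\{1,N^{-1/2}\}$. Suppose the data depend on $\xi$ only through independent $\mathrm{Bernoulli}(\frac12+\delta\xi)$ variables. Suppose their number is independent of $\xi$ and of their values, and has mean at most $N$. The relative entropy between the two laws of the data is then at most
\[
2N\delta\log\frac{1+2\delta}{1-2\delta}\le11N\delta^2\le\frac{11}{64}.
\]
By Pinsker's inequality, their total variation distance is below $1/3$. Hence
\begin{equation}\label{eq:test}
\text{every randomized guess of $\xi$ is wrong with probability at least $1/3$.}
\end{equation}

In the next two proofs, $Y(1)=1/2$ and $Y(a)=0$ for $a\ge3$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, lower bound]
Let $K=\lceil1/u\rceil\le2/u$ and $l=\max\{1,\lfloor d/K\rfloor\}$. Let $X$ be uniform on $K$ blocks of $l$ points each. Call $d'=\min\{d,lK\}$ of these points free. Let $\Pi_0$ consist of the $2^{d'}$ policies that choose action $1$ or $2$ at each free point and action $1$ elsewhere. Let $H$ be a uniformly random block, so that $\phi_H$ has a neutral law.

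Take $N=nq(u)/(lK)$ and $\delta$ as above. At each free point $x$, let $Y(2)\sim\mathrm{Bernoulli}(\frac12+\delta\xi_x)$, where the $\xi_x$ are independent uniform signs, independent of $H$. Elsewhere let $Y(2)=0$. Every resulting population has $\eta=0$.

A free point lies in $H$ with probability $1/K$. When it does, \eqref{eq:test} applies to its sign, conditionally on $H$ and the other signs. Every wrong action there loses at least $\delta$. The regret averaged over the signs is thus at least
\[
\frac{d'}{lK}\cdot\frac1K\cdot\frac\delta3 .
\]
Considering $d\ge K$ and $d<K$ separately gives $d'/(lK)\ge\frac14\min\{1,uD\}$ and $lK\ge\frac14\max\{1/u,D\}$. So this average is at least
\[
c\,u\min\{1,uD\}\min\left\{1,\sqrt{\frac{\max\{1/u,D\}}{nq(u)}}\right\}=c\,r(u).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
For the polynomial profile,
\[
r(u)\asymp\min\Big\{u,\ \ u^2D,\ \ \sqrt{D/n}\;u^{1-\frac1{2\gamma}},\ \ Dn^{-1/2}u^{\frac32-\frac1{2\gamma}}\Big\}.
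\]
In the four rows of the table, take respectively
\[
u^*=1,\qquad u^*=(D/n)^\gamma,\qquad u^*=1/D,\qquad u^*=n^{-\gamma/(1+\gamma)}.
\]
In the first row, the minimum at $u^*$ is attained by the third term, which has a positive exponent. In the other rows, it is attained by two terms whose exponents have opposite signs: respectively the first and third, the third and fourth, and the second and fourth. In every row, $r(u^*)$ has the stated order, and
\[
r(u)\le C\,r(u^*)\min\{u/u^*,u^*/u\}^{\epsilon}\qquad(0<u\le1)
\]
for some $\epsilon>0$ depending only on $\gamma$.

Let $k^*=1+\log\max\{1,1/(u^*D)\}$, so that $k_j\le k^*+|\log(u_j/u^*)|$. Summing the geometrically decaying terms gives $\mathcal R\le Ck^*r(u^*)$. In the first three rows $u^*\ge1/D$, so $k^*=1$. In the last, $k^*\le C\log n$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:both}]
In both parts, take $N=nuq(u)/d$ and $\delta$ as above, so that $u\delta\ge c\,\bar r(u)$. Let $\xi_1,\dots,\xi_d$ be independent uniform signs.

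(a) Put mass $u/d$ on each point of $H=\{1,\dots,d\}$ and the remaining mass on the point $0$. Let $Y(2)\sim\mathrm{Bernoulli}(\frac12+\delta\xi_x)$ at $x\in H$, and let $Y(2)=0$ at $0$. Let $\Pi_0$ choose freely between actions $1$ and $2$ on $H$ and choose action $1$ at $0$. Then $\eta=0$, and under $\phi_H$, \eqref{eq:test} gives average regret at least $u\delta/3$.

(b) Let $X$ be uniform on $d$ groups of $l$ points each. Below, $o(1)$ refers to $l\to\infty$ and is uniform over learners. Let $\Pi_0$ consist of the $2^d$ policies that choose action $1$ or $2$ according to the group. Put each point in $H$ independently with probability $u/2$, independently of $\xi$. Given $(H,\xi)$, draw independent bits $y_x$. Their mean is $\frac12+\delta\xi_i$ if $x\in H$ belongs to group $i$, and $\frac12$ if $x\notin H$. The population $P_y$ has $Y(2)=y_X$.

Use the propensity $\phi_H$ if $P_X(H)\le u$, and $\phi_\varnothing$ otherwise. Let $Q_y$ be its conditional law given $y$. All the bit means lie in $[3/8,5/8]$, so Bayes' rule gives
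\[
\Pr(x\in H\mid y,\xi)\le\frac{(u/2)(5/8)}{3/8}<u .
\]
Hence $Q_y$ is neutral for $P_y$, for every $y$. It therefore suffices to bound the regret on average over $(\xi,H,y)$. Since $P_X(H)\le u$ with probability $1-o(1)$, we may compute as if $\phi_H$ were always used.

Let $\pi_\xi\in\Pi_0$ choose action $2$ exactly on the groups with $\xi_i=1$, and write $\pi_\xi(x)$ for its action at $x$. The sampled points have total mass at most $n/(dl)=o(1)$. Given $(H,\xi)$ and the data, the bit at an unsampled point retains its original mean. Such a point therefore contributes a nonnegative amount to the conditional mean of $V(\pi_\xi)-V(\hat\pi)$ if it lies outside $H$. If it lies in $H$, every action other than $\pi_\xi(x)$ loses at least $\delta$ in conditional mean. Consequently,
\[
\E[V(\pi_\xi)-V(\hat\pi)]\ge\frac\delta{dl}\,\E\sum_{x\in H}\big(1-\hat\pi(\pi_\xi(x)\mid x)\big)-o(1).
\]
With probability $1-o(1)$, the set $H$ contains at most $ul$ points of every group. Fix such an $H$ and the signs other than $\xi_i$. The data depend on $\xi_i$ only through the bits at the distinct points of $H$ in group $i$ that were observed under action $2$. Their expected number is at most $nq(u)\,ul/(dl)=N$. By \eqref{eq:test}, each summand above has conditional mean at least $1/3$. The right side is thus at least $u\delta/6-o(1)$. Taking $l$ large completes the proof.
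\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:single}]
Let $K=\lceil n^{\gamma/(1+\gamma)}\rceil$ and $\epsilon=q(1/K)$, so that $c\le n\epsilon/K\le1/2$. Let $X$ be uniform on $K$ points of a circle, with $Y(1)=1/4$ and $Y(2)\sim\mathrm{Bernoulli}(1/2)$. The optimal policy $\pi^*$ always chooses action $2$ and belongs to $\Pi_0$. Choose one of the $K$ points, $x_0$, uniformly at random. Set $\phi(2\mid x_0)=\epsilon$, and set $\phi(2\mid x)=1/2$ elsewhere. This design is neutral. The policy $\pi'$ that chooses action $1$ only at $x_0$ is also linear on these points.

Let $E$ be the event that exactly one observation has $(X,A)=(x_0,2)$ and that its outcome is $0$. Then
\[
\Pr(E)=\frac{n\epsilon}{2K}\Big(1-\frac\epsilon K\Big)^{n-1}\ge c .
\]
Let $N_0$ be the number of observations at $x_0$. We have $\E[N_0\mid E]\le1+n/K\le1/\epsilon$, so Markov's inequality gives $\Pr(N_0<2/\epsilon\mid E)\ge1/2$. On $E\cap\{N_0<2/\epsilon\}$, for every positive $w$,
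\[
\tilde V_n(\pi';w)-\tilde V_n(\pi^*;w)=\frac{w(x_0)}n\Big(\frac1{2\epsilon}-\frac{N_0}4\Big)>0 .
\]
Every maximizer then differs from $\pi^*$ at one or more of the $K$ points, and so has regret at least $1/(4K)\ge c\,n^{-\gamma/(1+\gamma)}$.
\end{proof}

\end{document}
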